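\documentclass[journal]{IAENGtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\chk}{\mathrm{chk}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\snk}{\mathrm{snk}}
\newcommand{\lm}{{\vdash}}
\newcommand{\rmk}{{\dashv}}

\begin{document}

\title{Sample size for the inference of total functional transducers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the amount of data needed to infer a total functional transducer with $m$ states when local preservation of prefixes is not assumed. Inputs of length $\Theta(m^2)$ are necessary and sufficient, even over one letter. In two settings, the number of examples needed is at least $2^{m^{2-o(1)}}$ and yet at most $2^{o(m^2)}$. In the first, the inputs are fixed in advance, and the lower bound holds for every learner over two or more input letters. In the second, a teacher who knows the target chooses the examples, and the learner returns a consistent total functional transducer with the fewest states. Here the lower bound uses nine input letters. For deterministic machines the second setting needs only polynomially many examples. The upper bound holds for every fixed input alphabet. The proofs use Behrend's construction and Szemer\'edi's regularity lemma.
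\end{abstract}

\begin{IAENGkeywords}
functional transducers, grammatical inference, characteristic samples, lower bounds, Ruzsa--Szemer\'edi graphs
\end{IAENGkeywords}

\section{Introduction}

\IAENGPARstart{T}{he} amount of data that determines a deterministic machine has long been understood. Moore \cite{Moore} showed that two inequivalent machines with $m$ states differ on an input shorter than $2m$. His combination locks show that a set of inputs fixed in advance must have size $2^{\Omega(m)}$. If the inputs may depend on the target, polynomially many separate a minimal machine from all inequivalent machines with no more states \cite{Vasilevskii,Chow}. Nondeterministic automata have no polynomial characteristic samples, because distinguishing strings can be superpolynomially long \cite{Higuera}.

Total functional transducers lie between these cases. They are nondeterministic, but the squaring construction \cite{Squaring} gives distinguishing strings of length $O(m^2)$, so $2^{O(m^2)}$ examples suffice. For unambiguous transducers, the method of Harju and Karhum\"aki \cite{HK} gives linear length. Mendoza-Drosik \cite{MD} proposed two learners for total functional transducers. The first returns a smallest consistent transducer and converges in the limit on the whole class, with no bound given on the data. The second merges states. It assumes local preservation of prefixes, and its analysis starts from the sample of all inputs of length at most $2m$. Smallest consistent total transducers, of a restricted kind, are also used in program synthesis \cite{Hamza}. For the whole class we know of no earlier lower bounds on samples beyond those inherited from deterministic machines.

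We show how far these guarantees can be extended. Put
\[
\mu(m)=m^2/2^{C\sqrt{\log m}},
\]
where $C$ is a sufficiently large absolute constant.
\begin{enumerate}
\item Without local preservation of prefixes, the length $2m$ must grow to $\Omega(m^2)$, even over one input letter (Theorem~\ref{thm:length}).
\item Over two or more input letters, a set of inputs fixed in advance must have $2^{\mu(m)}$ elements, whatever the learner (Theorem~\ref{thm:lock}).
\item Over nine input letters, a learner that minimises the number of states may need $2^{\mu(m)}$ examples, however well they are chosen (Theorem~\ref{thm:main}).
\item Over any fixed input alphabet, $2^{o(m^2)}$ inputs, fixed in advance and shorter than $2m^2$, suffice for that learner when its hypotheses are total and functional (Theorem~\ref{thm:upper}).
\end{enumerate}

The third result is the main one. Exponential bounds of this kind are known when the competing machines are somewhat larger than the target, both for automata \cite{Vasilevskii} and for circuits \cite{Certification}. Here the competitors are strictly smaller than every transducer for the target. The fourth result shows that the exponent cannot be raised to $\Omega(m^2)$, although that is the order of both the length of the examples and the number of transitions. The two bounds have the shape of those of Ruzsa and Szemer\'edi \cite{RS}, and we adapt both of their tools: Behrend's spheres \cite{Behrend} and the regularity lemma \cite{Szemeredi}.

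\section{Assumptions}

We use the model of \cite{MD}. A transducer has a finite set of states $Q$, one initial state, a set of accepting states and a partial transition function $\delta:Q\times\Sigma\times Q\to\Gamma^*$. It is \emph{total} if every nonempty input has an accepting path. It is \emph{functional} if all accepting paths on the same input have the same output. A total functional transducer computes a function $\Sigma^+\to\Gamma^*$, and two transducers are equivalent if they compute the same function. The empty input $\epsilon$ is ignored.

A transducer is \emph{locally prefix-preserving} if, for any two paths from the initial state, the first is a prefix of the second whenever its input and its output are prefixes of those of the second. A \emph{sample} of $f$ is a finite set of examples $(w,f(w))$. A transducer is \emph{consistent} with a sample if it maps each such $w$ to $f(w)$.

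A nondeterministic automaton (NFA) may have several initial states and has no $\epsilon$-transitions. A deterministic automaton (DFA) may be partial. Logarithms are binary.

All our lower bounds use $\Gamma=\{0,1\}$ and functions of one form. For a language $L$, let
\[
f_L(w)=\begin{cases}1^{|w|}&\text{if }w\in L,\\ 0^{|w|}&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:indicator}
Suppose that $L$ and its complement have NFAs with $n_1$ and $n_0$ states. Then $f_L$ has a total functional transducer with $n_0+n_1+1$ states. If both automata are deterministic, this transducer is locally prefix-preserving.
\end{lemma}

\begin{proof}
Let every transition of the first automaton output $1$ and every transition of the second output $0$. Add a new initial state, with copies of all transitions that leave the old initial states. Every nonempty input is accepted by exactly one of the automata, so the result computes $f_L$. In the deterministic case, a path from the initial state is determined by its input and its first output letter.
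\end{proof}

\section{Length of examples}

The shortest string in the intersection of two DFAs can have quadratic length \cite{Ang}. To obtain the same effect for total transducers, we must also make the two machines agree on all shorter strings. We do so with an alternating list of divisibility tests, an arithmetic version of Beigel's ODD-MAX-BIT function \cite{Beigel}.

\begin{theorem}\label{thm:length}
There is a constant $\beta>0$ such that, for every nonempty input alphabet and all large $m$, two inequivalent total functional transducers with at most $m$ states agree on all inputs shorter than $\beta m^2$.
\end{theorem}

\begin{proof}
By Bertrand's postulate, every interval $(x,4x]$ with $x\ge1$ contains two primes. For $i\ge1$ choose distinct primes $p_i,p_i'$ in $(4^i,4^{i+1}]$. Write $P_i=p_1\cdots p_i$ and $P_i'=p_1'\cdots p_i'$. By always giving the larger prime to the smaller product, we keep $P_i/P_i'$ in $[1/4,4]$.

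Given $n\ge4$, let $k$ be the largest index with $4^kP_{k-1}\le n$, and put $x=n/P_{k-1}$. Then $4^k\le x<16^{k+1}$. Replace $p_k,p_k'$ by two primes from $(x,4x]$, and call the resulting products $P=P_k$ and $P'=P_k'$. All $2k$ primes are distinct, and
\[
n<P\le4n,\qquad n/4<P'\le16n .
\]
For $i\le k$ we have $p_i,p_i'\le16^{i+2}$ and $P_{i-1},P_{i-1}'\ge2^{i(i-1)}$.

Scan the list $p_k,p_k',p_{k-1},p_{k-1}',\dots,p_1,p_1'$ for the first prime that does not divide a given integer $j$. Put $j$ in $U$ if that prime is some $p_i$, in $U'$ if it is some $p_i'$, and in $Z$ if there is none. Then
\begin{align*}
U&=\textstyle\bigcup_i\{j: p_i\nmid j,\ (P'/P_i')\mid j\},\\
U'&=\textstyle\bigcup_i\{j: p_i'\nmid j,\ (P/P_{i-1})\mid j\},\\
U\cup Z&=U\cup\{j:P'\mid j\},\\
U'\cup Z&=U'\cup\{j:P\mid j\}.
\end{align*}
Regard these as sets of input lengths. Each set in braces is recognised by one cycle. Hence each of the four languages has an NFA with at most
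\[
P+P'+P'\sum_i\frac{p_i}{P_i'}+P\sum_i\frac{p_i'}{P_{i-1}}=O(n)
\]
states. By Lemma~\ref{lem:indicator}, $f_U$ and $f_{U\cup Z}$ have total functional transducers with $O(n)$ states. They first differ at length $PP'>n^2/4$.
\end{proof}

\section{Lock construction}

Moore's lock keeps one symbol of its key in each state. Our lock keeps one bit in each of nearly $m^2$ transitions. The difficulty is that the machine has too few states to count the bits it has checked, and yet it must answer correctly on every string other than the key. We split the counter between two automata, so that only their intersection enforces it.

Fix a large integer $d$, and put $D=2^d$, $\ell=2d^2$ and $N=2^\ell-1$. An automaton is \emph{small} if it has at most $2^{d^2+O(d)}$ states. All implied constants are absolute.

For $0\le t\le N$, the \emph{block} $\langle t\rangle$ is the $\ell$-bit expansion of $t$, least significant bit first. Cut it into $2d$ pieces of $d$ bits, and read these as digits $x_1,s_1,\dots,x_d,s_d$. This identifies $t$ with a pair of vectors $x,s\in\{0,\dots,D-1\}^d$. With $\rho=\|s\|^2$ in the Euclidean norm, define
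\begin{align*}
a(t)&=(x,\rho),& a'(t)&=(x+3s,\rho),\\
b(t)&=(x+s,\rho),& b'(t)&=(x+2s,\rho).
\end{align*}
These values lie in $V=\{0,\dots,4D-1\}^d\times\{0,\dots,dD^2\}$, a set of size $2^{d^2+O(d)}$. Write $(y,\rho)\sim_j(y',\rho')$ if $\rho=\rho'$ and $\|y'-y\|^2=j^2\rho$.

The next lemma is Behrend's convexity argument, in the form used to build graphs with many edge-disjoint cycles \cite{RS,Alon}.

\begin{lemma}\label{lem:sphere}
The relations $a(t)\sim_3a'(t')$ and $b(t)\sim_1b'(t')$ both hold if and only if $t=t'$. Each of the pairs $(a(t),a'(t))$ and $(b(t),b'(t))$ determines $t$.
\end{lemma}

\begin{proof}
Both relations clearly hold for $t=t'$. Conversely, suppose that they hold, and let $t,t'$ correspond to $(x,s),(x',s')$. Put $y=(x'+2s')-(x+s)$. The vectors $s,y,s'$ all have norm $\sqrt\rho$. Their sum is $(x'+3s')-x$, which has norm $3\sqrt\rho$. Equality in the triangle inequality gives $s=y=s'$, and then $x=x'$. For the last claim, subtract the two vectors of a pair to recover $s$, and then recover $x$.
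\end{proof}

A \emph{chain} is a string over $\{0,1,\#\}$ of the form
\[
\langle t_0\rangle\,\kappa_1\#\,\langle t_1\rangle\,\kappa_2\#\cdots\kappa_n\#\,\langle t_n\rangle ,
\]
where the $\kappa_i$ are bits, $t_0=0$, $t_n=N$, and $t_i<N$ for $i<n$. Its \emph{links} are the triples $(t_{i-1},\kappa_i,t_i)$. Chains are recognised by a DFA $\mathcal F$ with $O(\ell)$ states and a single transition on $\#$.

For a \emph{key} $K\in\{0,1\}^N$, let $w_K$ be the chain with links $(i-1,K_i,i)$ for $i=1,\dots,N$. Let $A$ be the set of chains in which every link $(t,\kappa,t')$ satisfies $a(t+1)\sim_3a'(t')$. Every $w_K$ belongs to $A$. We now build the automata that we need.

\begin{enumerate}
\item \emph{Reading a block.} There is a small acyclic automaton with entry states $\mathrm{in}(v)$ and exit states $\mathrm{out}(u)$, for $u,v\in V$, with the following property. Every path from an entry to an exit reads a block, and $\langle t\rangle$ leads from $\mathrm{in}(v)$ to $\mathrm{out}(u)$ exactly when $v=a'(t)$ and $u=a(t+1)$. Here $N+1$ is read as $0$.

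After $j$ complete pairs of digits, the automaton stores the last $d-j$ vector coordinates of $v$ and the first $j$ of $a(t+1)$. On completing the next pair, it checks one coordinate of $v$, discards it, and stores one more coordinate of $a(t+1)$. So it holds only $d$ coordinates at a time, giving $(4D)^d$ possibilities. It also stores the position, the carry, the bits of the current pair, the $\rho$-component of $v$, and partial sums for the values of $\rho$ belonging to $t$ and $t+1$. These contribute a factor $2^{O(d)}$. The $\rho$-component of $v$ is checked at the end.

\item \emph{A DFA for $A$.} The same scheme gives a small DFA for $A$, and hence one for its complement. Run $\mathcal F$, and enter each block $\langle t'\rangle$ after the first with the value $a(t+1)$ computed from the previous block. Instead of testing its coordinates for equality with those of $a'(t')$, add up the squared differences and test $\sim_3$ at the end.

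\item \emph{An NFA for $A$.} Take the block reader, with all entries initial and all exits accepting. Add states $\pre(u,\kappa)$ and transitions
\[
\mathrm{out}(u)\xrightarrow{\kappa}\pre(u,\kappa)\xrightarrow{\#}\mathrm{in}(v),
\]
the second only when $u\sim_3v$. The product with $\mathcal F$ is a small NFA $\mathcal A$ for $A$. In this product, $\pre(u,\kappa)$ will denote the copy paired with the state of $\mathcal F$ before $\#$. The copy of $\mathrm{in}(v)$ paired with the state after $\#$ is called $\post(v)$.

\item \emph{Checking the key.} Build a small NFA $\mathcal B_K$ in the same way from $b,b'$ in place of $a,a'$. Its only transitions on $\#$ go from $\pre(b(i),K_i)$ to $\post(b'(i))$, for $1\le i\le N$.

\item \emph{Finding a mistake.} An NFA with $d^{O(1)}$ states can test whether a chain has a link $(t,\kappa,t')$ with $t'\ne t+1$. It guesses the link and a bit position, remembers that bit of $t+1$, and compares it with the next block. Its product with $\mathcal A$ accepts exactly the strings of $A$ that are not of the form $w_K$.

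Let $\mathcal U$ be the disjoint union of this product, a \emph{lower} copy of $\mathcal A$ with no accepting states, and an \emph{upper} copy of $\mathcal A$ with no initial states. From now on, $\pre$ refers only to the lower copy and $\post$ only to the upper copy. For $J\subseteq V\times\{0,1\}\times V$, obtain the small NFA $\mathcal U[J]$ by adding a \emph{switch}
\[
\pre(u,\kappa)\xrightarrow{\#}\post(v)
\]
for every $(u,\kappa,v)\in J$. Finally put
\[
J_K=\{(a(i),1-K_i,a'(i)):1\le i\le N\}.
\]
\end{enumerate}

\begin{lemma}\label{lem:lock}
For every key $K$ the following hold.
\begin{enumerate}
\item For every $J$, the automaton $\mathcal U[J]$ accepts $w_K$ if and only if $(a(i),K_i,a'(i))\in J$ for some $i$.
\item $\mathcal U[J_K]$ recognises $A\setminus\{w_K\}$.
\item The complement of $A\setminus\{w_K\}$ has a small NFA.
\end{enumerate}
\end{lemma}

\begin{proof}
An accepting path on $w_K$ must start in the lower copy and take one switch to the upper copy. If it does so at link $i$, the block reader forces that switch to be $(a(i),K_i,a'(i))$. Conversely, if this switch is present, every other link can be crossed inside a copy of $\mathcal A$. This proves the first claim.

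Every switch in $J_K$ is a copy of a transition of $\mathcal A$. So $\mathcal U[J_K]$ accepts only strings of $A$, and it accepts all those that are not of the form $w_{K'}$. By the first claim and Lemma~\ref{lem:sphere}, it accepts $w_{K'}$ exactly when $K_i'=1-K_i$ for some $i$.

For the third claim, note that $\mathcal B_K$ accepts $w_K$. Suppose that it accepts some string of $A$, and let $(t,\kappa,t')$ be a link of that string. For some $i$ we have
\[
(b(t+1),\kappa,b'(t'))=(b(i),K_i,b'(i)).
\]
Hence $b(t+1)\sim_1b'(t')$. Lemma~\ref{lem:sphere} gives first $t'=t+1$ and then $i=t+1$. So the string is $w_K$. The required NFA is the union of $\mathcal B_K$ and the DFA for the complement of $A$.
\end{proof}

\begin{theorem}\label{thm:lock}
Let $|\Sigma|\ge2$ and let $m$ be large. There are a total, functional, locally prefix-preserving transducer $T$ with at most $m$ states and a set $W$ of at least $2^{\mu(m)}$ inputs with the following property. For every $w\in W$, some total functional transducer with at most $m$ states differs from $T$ on $w$ and nowhere else.
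\end{theorem}

\begin{proof}
Over $\{0,1,\#\}$, apply Lemma~\ref{lem:indicator} to $A$, using the two DFAs, and to each $A\setminus\{w_K\}$, using Lemma~\ref{lem:lock}. To pass to $\Sigma$, first encode the three letters by strings of length two over two letters of $\Sigma$. Strings that are not encodings go to the complement. This multiplies the numbers of states by a constant and keeps the DFAs deterministic.

All the transducers have at most $2^{d^2+C_0d}$ states, for some constant $C_0$. Take the largest $d$ for which this is at most $m$. Then $d\le\sqrt{\log m}$ and $m\le2^{d^2+O(d)}$. Hence $N\ge m^2/2^{O(d)}\ge\mu(m)$, and there are $2^N$ keys.
\end{proof}

A set of inputs that lets some learner identify every total functional target with at most $m$ states must therefore contain $W$.

\section{Target construction}

Theorem~\ref{thm:lock} does not yet trouble a learner that prefers small machines, since the locks may be larger than the target. We now build a target for which making one mistake \emph{saves} states. The idea is to force any economical machine to contain $\mathcal U$, and to prevent it from having both switches $(u,0,v)$ and $(u,1,v)$. By Lemma~\ref{lem:lock}, such a machine misses some $w_K$.

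Let $\Delta=\{0,1,\#,\lm,\rmk,\tau,\lambda\}$. A \emph{unit} consists of a copy of $\mathcal U$, without switches, and new states $\src$, $\snk$, $\chk(u,\kappa)$ and $\fin(u)$, for $u\in V$ and $\kappa\in\{0,1\}$. Its \emph{fixed} transitions are those of $\mathcal U$ together with
\[
\src\xrightarrow{\lm}q,\qquad q'\xrightarrow{\rmk}\snk,\qquad \chk(u,\kappa)\xrightarrow{\lambda}\fin(u),
\]
where $q$ ranges over the initial states of $\mathcal U$ and $q'$ over its accepting states. Take $k=2^d$ disjoint units.

A \emph{primorial} is the product of an initial segment of the primes. By Chebyshev's estimate, all prime factors of the least primorial that is at least $x$ are $O(\log x)$. That primorial is therefore $O(x\log x)$, and the sum of its prime factors is $O(\log^2x)$.

Let $r$ be the least primorial that is at least five times the total number of states in the units. Then $5\mid r$ and $2^{d^2}\le r\le2^{d^2+O(d)}$. Identify the states of the units with distinct elements of $\mathbb Z_r$ so that, in every unit,
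\begin{gather*}
\pre(u,\kappa)\equiv1,\qquad \post(v)\equiv2\pmod5,\\
\chk(u,\kappa)=\pre(u,\kappa)+2 ,
\end{gather*}
and all other states are multiples of $5$. Unused elements of $\mathbb Z_r$ have no fixed transitions.

A new letter $c$ will serve to address the states, as a cyclic letter does in the reductions of \cite{Hamza}. A \emph{probe} is a string $c^gzc^h$ with $z\in\Delta^+$ and $g,h\ge0$. Its \emph{type} is $(i,z,j)$, where $i=g$ and $j=-h$ in $\mathbb Z_r$. Every other string over $\Delta\cup\{c\}$ is either a power of $c$ or \emph{broken}, meaning that it has a $c$ somewhere between two letters of $\Delta$.

Let $L$ consist of the strings $c^n$ with $r\mid n$, all broken strings, and the probes whose type $(i,z,j)$ is allowed by the following rules.
\begin{enumerate}
\item[R1.] If $z$ is a single letter other than $\tau$, the type is allowed when it is a fixed transition. It is also allowed when $z=\#$, $i\equiv1$ and $j\equiv2\pmod 5$. We call a type of this second kind a \emph{jump}.
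\item[R2.] If $z=\#\tau$, the type is allowed when $j\ne i+2$.
\item[R3.] If $z=\tau\lambda$, it is allowed when $i$ is a $\post$ state and $j$ is a $\fin$ state of the same unit.
\item[R4.] If $z=\lm y\rmk$ with $y\in\{0,1,\#\}^*$, it is allowed when $y\in A$ and $i,j$ are the states $\src,\snk$ of the same unit.
\item[R5.] For every other $z$, all types are allowed.
\end{enumerate}
Let $L_K$ be $L$ with the probes that have $z=\lm w_K\rmk$ removed.

\begin{lemma}\label{lem:cheap}
Each $L_K$ has an NFA with $r+O(d^4)$ states. The language $L$ has a small NFA, and so do the complements of $L$ and of each $L_K$ over $\Delta\cup\{c\}$.
\end{lemma}

\begin{proof}
Let $Y$ consist of the broken strings, the probes whose type is a jump, and the probes allowed by R2 or R5. For R2, an NFA guesses a prime $p\mid r$ and checks $j\not\equiv i+2\pmod p$ with $3p$ states. The rest of $Y$ needs a constant number of states. So $Y$ has an NFA with $O(\log^2r)=O(d^4)$ states.

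Let $\mathcal C_K$ have the state set $\mathbb Z_r$, with $0$ as its only initial and only accepting state. Give it the transitions $i\xrightarrow{c}i+1$ and all fixed transitions. In each unit add the switches $J_K$ and the transitions
\[
\post(v)\xrightarrow{\tau}\chk(u,\kappa)\quad\text{for all }(u,\kappa,v)\notin J_K .
\]
It accepts $c^n$ exactly when $r\mid n$. It accepts a probe of type $(i,z,j)$ exactly when $z$ leads from $i$ to $j$. We check, rule by rule, that the union of its language with $Y$ is $L_K$.
\begin{enumerate}
\item Its transitions on $\Delta\setminus\{\tau\}$ are the fixed ones and the switches. Every switch is a jump.
\item A path on $\#\tau$ from $i$ to $i+2$ would pass through $\pre(u,\kappa)$, $\post(v)$ and $\chk(u,\kappa)$. Its first step needs $(u,\kappa,v)\in J_K$ and its second needs the opposite. So there is no such path.
\item By Lemma~\ref{lem:sphere}, $J_K$ never contains both $(u,0,v)$ and $(u,1,v)$. So $\tau\lambda$ leads from every $\post(v)$ to every $\fin(u)$ of the same unit. It connects no other states.
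\item By Lemma~\ref{lem:lock}, $\lm y\rmk$ leads from $\src$ to $\snk$ in a unit exactly when $y\in A\setminus\{w_K\}$. It connects no other states.
\item All remaining probes are in $Y$.
\end{enumerate}
This proves the first claim. Since $L=L_K\cup L_{K'}$ for $K\ne K'$, the language $L$ has a small NFA.

For the complements, take two $c$-cycles indexed by $\mathbb Z_r$. In the first, $0$ is initial and all other states are accepting. In the second, only $0$ is accepting. We connect state $i$ of the first cycle to state $j$ of the second by $z$ whenever $(i,z,j)$ is excluded from the language. For the finitely many strings $z$ in R1--R3, this takes at most one intermediate state for each $i$ and $z$. For R4, one state for each $i$, with loops on $0,1,\#$, handles all pairs $(i,j)$ that are not the $\src$ and $\snk$ of one unit. For each of the $k$ remaining pairs, insert a small NFA for the complement of $A$, or of $A\setminus\{w_K\}$. The total is $O(r)+k\,2^{d^2+O(d)}$ states.
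\end{proof}

The complement of $L_K$ might cost more than the complement of $L$. One more letter $e$ removes the difference. Let $R$ be the least primorial that is at least the size of each complement automaton just built. Then $R\le2^{d^2+O(d)}$. Over the nine letters $\Delta\cup\{c,e\}$, define
\[
L'=L\cup\{e^n:R\nmid n\},\qquad L_K'=L_K\cup\{e^n:R\nmid n\}.
\]
Our target is $f_{L'}$.

\begin{lemma}\label{lem:competitors}
Each $f_{L_K'}$ has a total functional transducer with $r+R+O(d^4)$ states. The target $f_{L'}$ has a small total functional transducer.
\end{lemma}

\begin{proof}
The language $\{e^n:R\nmid n\}$ needs one cycle for each prime factor of $R$. So $L_K'$ has an NFA with $r+O(d^4)$ states, and $L'$ has a small one.

The complement of $L_K'$ has three parts: the complement of $L_K$ over $\Delta\cup\{c\}$, the strings $e^n$ with $n$ a positive multiple of $R$, and the \emph{mixed} strings, which contain both $e$ and another letter. Pad the NFA for the first part to $R$ states and number them by $\mathbb Z_R$. By copying first and last transitions, give it a new initial state $\iota$ with no incoming transitions and a new accepting state $\varphi$ with no outgoing ones. No other state remains initial or accepting. Now add
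\[
i\xrightarrow{e}i+1\ \ (i\in\mathbb Z_R),\qquad \iota\xrightarrow{e}1,\qquad R-1\xrightarrow{e}\varphi .
\]
The result accepts the first two parts, and everything else that it accepts is mixed. A constant number of further states accepts all mixed strings. So the complement of $L_K'$ has an NFA with $R+O(1)$ states. The same holds for $L'$. Apply Lemma~\ref{lem:indicator}.
\end{proof}

\section{Proof of the lower bound}

We show that the target needs more states than its competitors. The first $r+R$ states come from a standard fooling-set argument \cite{GS}. The remaining ones are forced by the keys.

\begin{lemma}\label{lem:expensive}
Every total functional transducer that computes $f_{L'}$ has at least $r+R+k/6$ states, whatever the lengths of its output labels.
\end{lemma}

\begin{proof}
Let $T$ be such a transducer, with $M$ states. Call a state \emph{$0$-deep} if it occurs on an accepting path with output in $0^+$, at distance at least $M$ from both ends. Define \emph{$1$-deep} in the same way.

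No state is both. Any $M$ consecutive transitions of an accepting path contain a cycle. That cycle has nonempty output, because it can be repeated and $f_{L'}$ preserves length. Joining two paths at a state that is both $0$-deep and $1$-deep would therefore give an output containing both letters.

Consider an accepting path on $e^{(2M+1)R}$, and its states after $MR+i$ letters for $0\le i<R$. They are $0$-deep. They are also distinct, since otherwise we could cut out a cycle and map some $e^n$ with $R\nmid n$ into $0^*$. It remains to find $r+k/6$ states that are $1$-deep.

Keep only the transitions of $T$ with output in $1^*$. The resulting NFA $\mathcal N$ accepts a nonempty string exactly when it belongs to $L'$. Fix an accepting path of $\mathcal N$ on $c^{(2M+1)r}$, and let $q_i$ be its state after $Mr+i$ letters, for $0\le i<r$. As before, these states are $1$-deep and distinct. Call every other state \emph{extra}. The state $q_i$ is reached by some $c^g$ with $g\equiv i\pmod r$, and it accepts some $c^h$ with $h\equiv-i\pmod r$. Hence:
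\begin{quote}
$(*)$ If $z\in\Delta^+$ leads from $q_i$ to $q_j$ in $\mathcal N$, then the type $(i,z,j)$ is allowed.
\end{quote}

For every type $(i,z,j)$ allowed by R3 or R4, choose a probe of that type with both exponents at least $M$, and an accepting path of $\mathcal N$ on it. The \emph{middle} of this path is the part that reads $z$, including its two end states. All its states are $1$-deep. The middle belongs to the unit that contains $i$ and $j$.

We claim that every unit has a middle with an extra state. Suppose that some unit has none. In the following steps, named states are those of this unit.
\begin{enumerate}
\item A middle of type $(i,z,j)$ in this unit starts in $q_i$ and ends in $q_j$. Indeed, if it starts in $q_{i'}$, then $\mathcal N$ accepts some $c^n$ with $n>0$ and $n\equiv i-i'\pmod r$, so $i'=i$. The other end is symmetric.

\item Let $J$ be the set of triples $(u,\kappa,v)$ for which $\mathcal N$ has a transition on $\#$ from $q_{\pre(u,\kappa)}$ to $q_{\post(v)}$. Fix $u,v\in V$. The middle of type $(\post(v),\tau\lambda,\fin(u))$ has the form
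\[
q_{\post(v)}\xrightarrow{\tau}q_h\xrightarrow{\lambda}q_{\fin(u)} .
\]
By $(*)$ and R1, we have $h=\chk(u,\kappa)$ for some $\kappa$. If $(u,\kappa,v)$ were in $J$, then $\#\tau$ would lead from $q_{h-2}$ to $q_h$, contrary to $(*)$ and R2. So $J$ omits at least one of $(u,0,v)$ and $(u,1,v)$.

\item We can therefore choose a key $K$ with $(a(i),K_i,a'(i))\notin J$ for all $i$. By Lemma~\ref{lem:lock}, $\mathcal U[J]$ rejects $w_K$.

\item Take the middle of type $(\src,\lm w_K\rmk,\snk)$ and replace each $q_i$ by $i$. By $(*)$ and R1, every step of this walk is a fixed transition or a jump. A jump cannot end at an unused element of $\mathbb Z_r$, since no step could follow it and $\rmk$ is still to be read. So it ends in the upper copy of some unit. From there, fixed transitions reach only that copy and its sink, and none of these states is congruent to $1$ modulo $5$. Thus there is at most one jump.

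The walk starts and ends in our unit, and fixed transitions never leave a unit. So the jump, if there is one, is a switch from $J$. Removing the first and last steps gives an accepting path of $\mathcal U[J]$ on $w_K$. This contradicts the previous step.
\end{enumerate}

For each unit, choose one occurrence of an extra state in one of its middles. Classify it by the rule, R3 or R4, and by whether it is the first, an interior or the last state of the middle. One of these six classes contains at least $k/6$ units. Suppose that two of those units chose the same state. Follow the first path up to that state and the second path from there on. We obtain an accepted probe with $z=\tau\lambda$ or $z\in\lm\{0,1,\#\}^*\rmk$, whose indices $i,j$ lie in different units. Rules R3 and R4 exclude it. Hence there are at least $k/6$ extra $1$-deep states.
\end{proof}

\begin{theorem}\label{thm:main}
Let $|\Sigma|=9$, let $\Gamma=\{0,1\}$ and let $m$ be large. There is a function $f$, computed by a total functional transducer with at most $m$ states, with the following property. Every sample of $f$ with fewer than $2^{\mu(m)}$ examples is consistent with a total functional transducer that has strictly fewer states than every transducer computing $f$.
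\end{theorem}

\begin{proof}
By Lemma~\ref{lem:competitors}, $f=f_{L'}$ has a transducer with at most $2^{d^2+C_1d}$ states, for some constant $C_1$. Take the largest $d$ for which this is at most $m$. As in Theorem~\ref{thm:lock}, $N\ge\mu(m)$.

The functions $f$ and $f_{L_K'}$ differ only on probes with $z=\lm w_K\rmk$. These sets of probes are disjoint for different keys. A sample with fewer than $2^N$ examples is therefore also a sample of some $f_{L_K'}$. That function has a total functional transducer with $r+R+O(d^4)$ states, while $f$ needs at least $r+R+2^d/6$. For large $d$ the first number is smaller.
\end{proof}

On every such sample, a learner that returns a consistent transducer with the fewest states is wrong. This does not depend on its running time, on how it breaks ties, or on the lengths of the examples.

\section{Proof of the upper bound}

The locks use $m^{2-o(1)}$ different transitions along a shortest path in a product of two automata. We now show that such a path cannot use $\Omega(m^2)$ of them.

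In a bipartite graph, a pair $(X,Y)$ of vertex sets on opposite sides is \emph{$\eta$-regular} if the following holds. For all $X'\subseteq X$ and $Y'\subseteq Y$ with $|X'|\ge\eta|X|$ and $|Y'|\ge\eta|Y|$, the edge densities of $(X',Y')$ and $(X,Y)$ differ by at most $\eta$. We use the bipartite form of the regularity lemma \cite{Szemeredi}. For every $\eta>0$ there is a number $B$ such that, in every bipartite graph with $m$ vertices on each side, each side can be partitioned into at most $B$ classes so that at most $\eta m^2$ pairs of vertices lie in pairs of classes that are not $\eta$-regular.

The \emph{product} of two automata has an edge $(p,q)\xrightarrow{\sigma}(p',q')$ whenever the first has $p\xrightarrow{\sigma}p'$ and the second has $q\xrightarrow{\sigma}q'$.

\begin{lemma}\label{lem:sparse}
Fix $\Sigma$ and $\theta>0$, and let $m$ be large enough. In the product of any two NFAs over $\Sigma$ with $m$ states, a shortest path between two vertices uses at most $\theta m^2$ different transitions of each automaton.
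\end{lemma}

\begin{proof}
Let the path be $(p_0,q_0),\dots,(p_n,q_n)$. Its vertices are distinct. Fix a letter $\sigma$. View the $\sigma$-transitions of the second automaton as a bipartite graph, with sources on the left and targets on the right, and apply the regularity lemma with parameter $\eta$. At most $2\eta m^2$ transitions lie in pairs that are irregular or have density at most $\eta$. Call the other transitions \emph{typical}.

Consider step $t$, from $(p_{t-1},q_{t-1})$ to $(p_t,q_t)$. Let $X$ be the left class of $q_{t-1}$ and $Y$ the right class of $q_t$. Put
\begin{align*}
X_t&=\{q_s\in X: s<t-1,\ p_s=p_{t-1}\},\\
Y_t&=\{q_s\in Y: s>t,\ p_s=p_t\}.
\end{align*}
For fixed $p$ and $X$, the successive steps with $p_{t-1}=p$ and $q_{t-1}\in X$ have $|X_t|=0,1,2,\dots$. So at most $\eta|X|+1$ of them have $|X_t|<\eta|X|$. Summing over $p$ and $X$ gives at most $\eta m^2+Bm$ such steps. The same bound holds for the steps with $|Y_t|<\eta|Y|$.

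Suppose that any other step $t$ uses a typical $\sigma$-transition. By regularity, there is a $\sigma$-transition from some $q_s\in X_t$ to some $q_{s'}\in Y_t$, where $s<t-1$, $s'>t$, $p_s=p_{t-1}$ and $p_{s'}=p_t$. Step $t$ itself supplies the transition $p_s\xrightarrow{\sigma}p_{s'}$ of the first automaton. So the product has an edge from vertex $s$ of the path to vertex $s'$, and the path is not shortest.

Hence the path uses at most $4\eta m^2+2Bm$ different $\sigma$-transitions of the second automaton. Take $\eta=\theta/(8|\Sigma|)$ and sum over $\sigma$. The first automaton is symmetric.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix an input alphabet $\Sigma$. For every $m$ there is a set $S_m$ of $2^{o(m^2)}$ inputs, each shorter than $2m^2$, such that any two total functional transducers with at most $m$ states that agree on $S_m$ are equivalent. The set does not depend on the output alphabet or on the lengths of the output labels.
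\end{theorem}

\begin{proof}
We may assume that all machines have the state set $\{1,\dots,m\}$. Fix an order on all possible edges of a product. The \emph{canonical} path between two vertices is the lexicographically first shortest path. Let $H_m$ be the set of inputs of canonical paths, over all pairs of automata and all pairs of vertices. Its strings are shorter than $m^2$.

A canonical path stays canonical when we delete from both automata the transitions that it does not use. So it is determined by its two ends and its two sets of transitions. By Lemma~\ref{lem:sparse}, for every $0<\theta<1$ and all large $m$,
\[
|H_m|\le m^4\Biggl(\sum_{j\le\theta m^2}\binom{|\Sigma|m^2}{j}\Biggr)^{2}\le m^4\Bigl(\frac{3|\Sigma|}{\theta}\Bigr)^{2\theta m^2}.
\]
Since $\theta$ is arbitrary, $|H_m|=2^{o(m^2)}$. Let $S_m$ be the set of nonempty strings in $H_m(\Sigma\cup\{\epsilon\})H_m$. It satisfies the bounds on size and length.

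The rest is the delay argument used in squaring \cite{Squaring}. Let $T$ and $T'$ agree on $S_m$. For a path $\pi$ in their product, write $g(\pi)$ and $h(\pi)$ for its outputs in $T$ and $T'$. A vertex is accepting if both its states are. For each vertex $v$ on an accepting path, let $\alpha_v$ be the canonical path from the initial vertex to $v$. Let $\omega_v$ be the canonical path from $v$ to some accepting vertex, chosen empty if $v$ is accepting.

The outputs agree on $\alpha_v\omega_v$. So in the free group over $\Gamma$ we can define
\[
\partial_v=g(\alpha_v)^{-1}h(\alpha_v)=g(\omega_v)h(\omega_v)^{-1}.
\]
This is the identity at the initial vertex and at accepting vertices. For an edge $x$ from $u$ to $v$ on an accepting path, the outputs agree on $\alpha_ux\omega_v$, which gives
\[
g(x)\,\partial_v=\partial_u\,h(x).
\]
Applying this identity along any accepting path $\pi$ gives $g(\pi)=h(\pi)$. Both transducers are total, so every nonempty input labels such a path. Hence they are equivalent.
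\end{proof}

Suppose that the target has at most $m$ states and that the inputs of a sample include $S_m$. A consistent total functional transducer with the fewest states then has at most $m$ states, so it is equivalent to the target.

\section{Conclusions}

For the whole class of total functional transducers, the sample of all inputs up to length $2m$ falls short in two ways. The inputs must reach length $\Theta(m^2)$. Over a fixed alphabet with at least two letters, the logarithm of the least number of inputs that serve all targets lies between $m^2/2^{O(\sqrt{\log m})}$ and $o(m^2)$. Over nine letters, the same two bounds hold in the worst case for the learner that returns a smallest consistent total functional transducer, even when the sample is chosen for the target.

Theorem~\ref{thm:main} concerns learners that minimise the number of states. It does not exclude small target-dependent samples for other learners. We have not tried to reduce its nine letters to two. It would also be interesting to know whether the exact exponent can be expressed through the extremal function of Ruzsa and Szemer\'edi.

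\end{document}
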